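# Minimax estimation of size densities in an oriented cylinder model with independent radius and height

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for the mean integrated squared error are determined for the densities of the volume, aspect ratio and surface area of oriented cylinders observed in a vertical section. Radius and height are assumed to be independent and to lie in known compact intervals in $(0,\infty)$. Suppose that their densities are only known to be bounded by a sufficiently large constant. Then the densities of the volume and the aspect ratio cannot be estimated uniformly consistently, whereas the density of the surface area has minimax risk of exact order $\sqrt{\ln n/n}$. The difference is caused by Blaschke curvature, and the logarithm is forced by a Besicovitch-type construction. Exact rates are also obtained over sufficiently large Sobolev balls.

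**Keywords** Minimax rate · Wicksell's problem · Stereology · Web curvature · Besicovitch set

**Mathematics Subject Classification** 62G07 · 62C20 · 42B20

## 1 Introduction

In the corpuscle problem of Wicksell (1925), balls are hidden in an opaque medium, and their size distribution has to be recovered from the discs seen in a planar section. See Hall and Smith (1988) for kernel estimators in this problem, and Golubev and Levit (1998) and Gili et al. (2023) for efficiency results. To describe bands in steel, McGarrity et al. (2014) replaced the balls by vertical cylinders. A cylinder has two parameters, its squared radius $X$ and its height $H$, so there are several natural notions of size.

Jongbloed et al. (2020) construct kernel estimators for the densities of the squared radius and the volume. Using two derivatives of the density, they obtain a mean integrated squared error (MISE) of order $n^{-2/3}$ for its unnormalized version. They remark that the aspect ratio and the surface area can be handled alike. Their theory allows $X$ and $H$ to be dependent, but their bandwidths are calibrated on reference families in which the two are independent.

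In this paper, we determine how much better one can do when this independence holds and $X$ and $H$ lie in known compact intervals in $(0,\infty)$. Suppose first that $X$ and $H$ have square integrable densities, that the squared half-width of a profile has a bounded density, and that the density to be estimated has two square integrable derivatives. Then the minimax MISE for the volume, aspect ratio and surface area is of order $n^{-4/5}$. It improves to $n^{-1}$ if the densities of $X$ and $H$ have half a derivative. Here and below, lower bounds require the constant defining the class to be sufficiently large.

Without smoothness, the three quantities behave differently. If the densities of $X$ and $H$ are merely bounded, the minimax MISE for the volume and the aspect ratio stays away from zero. For the surface area, it is of exact order $\sqrt{\ln n/n}$. The reason is that the volume and the aspect ratio are monotone functions of a sum $a(X)+b(H)$, and the surface area is not.

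It is known that independence can help. McGarrity et al. (2014, Sect. 4.4) observe this for the distribution function of the height. For directly observed variables, Frees (1994) and Giné and Mason (2007) show that densities of functions of independent variables can be estimated at the parametric rate under regularity conditions; see also Chesneau et al. (2013) for convolutions.

The distinction between additive and non-additive functions is familiar from Elekes and Rónyai (2000). Its regularizing effect was established by Joly et al. (1995) and, with a power gain, by Christ (2020). Pham (2026) obtains explicit exponents through Fourier integral operators with folds. Such results control the norm of an operator. The exact statistical rates rest on bounds for all its singular values, together with matching lower bounds. To our knowledge, these rates are new.

Section 2 describes the model. Estimators are constructed in Sect. 3, and lower bounds are proved in Sect. 4. In Sect. 5, these results are combined and applied to the three quantities of interest.

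## 2 An oriented cylinder model with independent radius and height

Let $I$ and $J$ be compact intervals of positive length in $(0,\infty)$. The variables $X$ and $H$ are independent, with densities $p$ and $q$ supported in $I$ and $J$. We observe $n$ independent pairs $(Z_i,H_i)$, the squared half-widths and heights of the rectangular profiles. By Eq. (1) of McGarrity et al. (2014), their density is $g_p(z)q(h)$, $z>0$, where

$$
g_p=\frac{\mathcal Ap}{2m_p},\qquad \mathcal Ap(z)=\int_z^\infty\frac{p(x)}{\sqrt{x-z}}\,dx,\qquad m_p=\int\sqrt x\,p(x)\,dx. \tag{1}
$$

In particular, the $Z_i$ are independent of the $H_i$. The aim is to estimate the density $f_T$ of $T=\psi(X,H)$, for a known function $\psi$. The following is assumed throughout.

**Condition 2.1** The function $\psi$ is infinitely differentiable near $I\times J$, and its partial derivatives $\psi_x$ and $\psi_h$ have no zeros there.

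Define

$$
v=-\psi_x/\psi_h,\qquad \kappa=\partial_x\partial_h\ln|v|. \tag{2}
$$

Up to a nonvanishing factor, $\kappa$ is the Blaschke curvature of the web of level curves of $x$, $h$ and $\psi$. We call $\psi$ *flat* if $\kappa\equiv0$ on $I\times J$, and *curved* if $\kappa$ has no zeros there. In the flat case, $\psi_x/\psi_h=a'(x)/b'(h)$ for suitable $a$ and $b$. In the coordinates $(a,b)$, the two partial derivatives of $\psi$ then coincide, so that

$$
\varphi(\psi(x,h))=a(x)+b(h) \tag{3}
$$

for smooth functions $\varphi,a,b$ with nonvanishing derivatives.

We write $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|$ for the $L^2$ norm and $\hat u$ for the Fourier transform. The Sobolev norm on $\mathbb R$ is given by $\|u\|_{(s)}^2=(2\pi)^{-1}\int(1+\xi^2)^s|\hat u(\xi)|^2d\xi$. For $s,\beta\ge0$, consider the classes

$$
\begin{aligned}
\mathcal F_\infty&=\{(p,q):\ \|p\|_\infty,\ \|q\|_\infty\le L\},\\
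\mathcal F_{s,\beta}&=\{(p,q):\ \|p\|_{(s)},\ \|q\|_{(s)},\ \|g_p\|_\infty,\ \|f_T\|_{(\beta)}\le L\},
\end{aligned}
$$

where the condition on $f_T$ is omitted if $\beta=0$. Note that $g_p$ is also uniformly bounded on $\mathcal F_\infty$. The minimax MISE is

$$
R_n(\mathcal F)=\inf_{\tilde f}\sup_{(p,q)\in\mathcal F}E\|\tilde f-f_T\|^2 .
$$

Positive constants $c,C$ may change from line to line and depend on $\psi,I,J,s,\beta,L$, but not on $n$ or the densities. The symbol $\asymp$ means equality up to such constants.

We now express $f_T$ in terms of $p$ and $q$. Take an open rectangle containing $I\times J$ on whose closure Condition 2.1 holds and, in the curved case, $\kappa\neq0$. Let $0\le\chi\le1$ be smooth, compactly supported in this rectangle and equal to one on $I\times J$. Let $h=\eta(x,t)$ solve $\psi(x,h)=t$, and put $W(x,t)=\chi(x,\eta)|\eta_t|$, extended by zero. For arbitrary $p,q\in L^2$, define

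$$
B(p,q)(t)=B_qp(t)=\int k_q(x,t)p(x)\,dx,\qquad k_q(x,t)=W(x,t)\,q(\eta(x,t)). \tag{4}
$$

This is the density of the image of $\chi(x,h)p(x)q(h)\,dx\,dh$ under $\psi$. In our model, therefore, $f_T=B(p,q)$.

For an operator $A$ with kernel $k$, we use the operator norm, the Hilbert–Schmidt norm and the larger norm given by $\|A\|_*^2=\int\|k(\cdot,t)\|_{(1/2)}^2\,dt$. Changes of variables (see the appendix) give, for $\sigma\ge0$,

$$
\|B(p,q)\|_{(\sigma)}\le C_\sigma\min\{\|p\|_1\|q\|_{(\sigma)},\ \|p\|_{(\sigma)}\|q\|_1\}, \tag{5}
$$

$$
\|B_q\|_{HS}\le C\|q\|,\qquad \|B_q\|_*\le C\|q\|_{(1/2)}. \tag{6}
$$

Let $\Delta_0$ be the orthogonal projection onto frequencies $|\xi|\le1$, and $\Delta_j$, $j\ge1$, that onto $2^{j-1}<|\xi|\le2^j$. Write $q_j=\Delta_jq$. The Littlewood–Paley inequality $\|(\sum_j|q_j|^2)^{1/2}\|_4\le C\|q\|_4$ (Stein 1970, Ch. IV) implies

$$
\sum_j\|q_j\|_4^4\le C\|q\|_4^4. \tag{7}
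$$

**Lemma 2.2** *There is an integer $j_0$ with the following property. Put $\Pi_j=\sum_{|i-j|\le j_0}\Delta_i$, $S_j=\Pi_jB_{q_j}\Pi_j$ and $Q_j=B_{q_j}-S_j$. Then $\|Q_j\|_*\le C_\ell2^{-\ell j}\|q_j\|$ for all $q\in L^2$ and $\ell>0$.*

**Proof** The Fourier transform of $k_{q_j}$ at $(\xi,\omega)$ is

$$
\frac1{2\pi}\int\hat q_j(\zeta)\iint\chi(x,h)\,e^{\mathrm i(\zeta h-\xi x-\omega\psi(x,h))}\,dx\,dh\,d\zeta .
$$

The phase has gradient $(-\xi-\omega\psi_x,\ \zeta-\omega\psi_h)$. Put $r=|\xi|+|\zeta|+|\omega|$. If this gradient is shorter than $cr$ somewhere on the support of $\chi$, with $c$ small, then $|\xi|$, $|\zeta|$ and $|\omega|$ are all comparable. For a suitable $j_0$, both $\xi$ and $\omega$ then lie in the frequency range of $\Pi_j$. For all other $(\xi,\omega)$, integration by parts bounds the inner integral by $C_\ell(1+r)^{-\ell}$ for every $\ell$. These are exactly the frequencies of the kernel of $Q_j$. The result follows from the Cauchy–Schwarz inequality and Plancherel's theorem. □

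The frequency ranges of the $\Pi_j$ have bounded overlap. For any operators with $A_j=\Pi_jA_j\Pi_j$, it follows that

$$
\Big\|\sum_jA_jp\Big\|^2\le C\sum_j\|A_j\|_{op}^2\|\Pi_jp\|^2,\qquad \Big\|\sum_jA_j\Big\|_*^2\le C\sum_j2^j\|A_j\|_{HS}^2 . \tag{8}
$$

## 3 Estimators for the density $f_T$

The heights will be used to construct an approximation $A$ of $B_q$, and the widths to estimate $Ap$. We start with the second step.

**Lemma 3.1** *For every operator $A$ with $\|A\|_*<\infty$, there is an estimator $\tilde f_A$ based on $Z_1,\dots,Z_n$ such that $E\|\tilde f_A-Ap\|^2\le C\|A\|_*^2/n$ on $\mathcal F_\infty$ and on $\mathcal F_{s,\beta}$.*

**Proof** Let $\chi_0\in C_c^\infty(0,\infty)$ equal one on $I$. For smooth $u$, put

$$
\mathcal Du(z)=\frac2\pi\int_0^z(z-y)^{-1/2}(\chi_0u)'(y)\,dy .
$$

Since $\int_y^x\{(x-z)(z-y)\}^{-1/2}dz=\pi$, relation (1) gives $E\,\mathcal Du(Z_1)=m_p^{-1}\int up$. The Fourier transform of $y_+^{-1/2}$ has modulus $\sqrt{\pi/|\xi|}$, so $\|\mathcal Du\|\le C\|u\|_{(1/2)}$. As $g_p$ is bounded, both facts extend to all $u$ with $\|u\|_{(1/2)}<\infty$, and $E[\mathcal Du(Z_1)^2]\le C\|u\|_{(1/2)}^2$.

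Let $k$ be the kernel of $A$, and put $Y(t)=n^{-1}\sum_i\mathcal D[k(\cdot,t)](Z_i)$ and $\mu=1/m_p$. Then $E\|Y-\mu Ap\|^2\le C\|A\|_*^2/n$. Let $\tilde\mu$ be the point of $[(\max I)^{-1/2},(\min I)^{-1/2}]$ closest to $n^{-1}\sum_i\mathcal D\chi_0(Z_i)$. This interval contains $\mu$, so $E(\tilde\mu-\mu)^2\le C/n$. The estimator $\tilde f_A=Y/\tilde\mu$ satisfies

$$
\tilde f_A-Ap=\tilde\mu^{-1}\{(Y-\mu Ap)+(\mu-\tilde\mu)Ap\},
$$

and $\|Ap\|\le\|A\|_*\|p\|$ completes the proof. □

For the first step, fix an even Schwartz function $K$ such that $0\le\hat K\le1$, $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. For $M\ge1$, define

$$
\tilde q(h)=\frac Mn\sum_{i=1}^nK(M(h-H_i)),\qquad \bar q=E\tilde q. \tag{9}
$$

As shown in the appendix, on the classes considered,

$$
\begin{aligned}
&E\|B(p,\tilde q-\bar q)\|^2\le C/n,\qquad E\|\tilde q\|_{(s)}^2\le C(1+M^{2s+1}/n),\\
&E\|\tilde q\|_4^4\le C\quad\text{on }\mathcal F_\infty\text{ if }M=n,
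\end{aligned} \tag{10}
$$

where $s=0$ is understood for $\mathcal F_\infty$. If $A$ is computed from the heights, we may condition on these and apply Lemma 3.1. This yields

$$
\mathrm{MISE}(\tilde f_A)\le 2E\|Ap-f_T\|^2+Cn^{-1}E\|A\|_*^2 . \tag{11}
$$

Moreover, $\Delta_j(q-\bar q)=0$ for $2^j\le M$. By Lemma 2.2 and (8), for every $\ell$,

$$
\|B(p,q-\bar q)\|^2\le C\sum_{2^j>M}\|B_{\Delta_j(q-\bar q)}\|_{op}^2\|\Pi_jp\|^2+C_\ell M^{-\ell}. \tag{12}
$$

For $0\le s\le1/2$ and $\gamma\ge2s$, define

$$
\Lambda=n^{1/(2\gamma+1-2s)},\qquad \rho_n(\gamma)=n^{-2\gamma/(2\gamma+1-2s)}=\Lambda^{-2\gamma}=\Lambda^{1-2s}/n. \tag{13}
$$

**Theorem 3.2** *Under Condition 2.1, $R_n(\mathcal F_{s,\beta})\le C\rho_n(\max\{\beta,2s\})$ for $0\le s\le1/2$ and $\beta\ge0$.*

**Proof** Take $\gamma=\max\{\beta,2s\}$ and $M=2^{j_0+2}\Lambda$. Then $M^{2s+1}\le Cn$. Since $\tilde q$ has frequencies at most $2M$, (6) and (10) give $E\|B_{\tilde q}\|_*^2\le C\Lambda^{1-2s}$.

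If $\beta\le2s$, take $A=B_{\tilde q}$. By (6) and (12), $\|B(p,q-\bar q)\|^2\le CM^{-4s}$. The result follows from (10) and (11).

If $\beta>2s$, take $A=P_\Lambda B_{\tilde q}$, where $P_\Lambda$ projects onto frequencies $|\omega|\le\Lambda$. Then $\|A\|_*\le\|B_{\tilde q}\|_*$ and $\|f_T-P_\Lambda f_T\|^2\le C\Lambda^{-2\beta}$. Since $P_\Lambda\Pi_j=0$ for $2^j>M$, Lemma 2.2 gives $\|P_\Lambda B(p,q-\bar q)\|^2\le CM^{-2\beta}$. Again (10) and (11) apply. □

Curvature leads to better rates because it makes the singular values of $B_q$ small. To show this, we use the following theorem of Hörmander (1973); see also Stein (1993, Ch. IX, Sect. 1). Let $b\in C_c^\infty(\mathbb R^2\times\mathbb R^2)$, and let $\phi$ be real and smooth, with $\det(\partial^2\phi/\partial y\,\partial y')\neq0$ on the support of $b$. Then the operator with kernel $e^{\mathrm i\mu\phi(y,y')}b(y,y')$ has norm at most $C/\mu$ on $L^2(\mathbb R^2)$. The constant is uniform for amplitudes supported in a fixed compact set, provided that near this set the determinant is uniformly bounded away from zero and the derivatives of $\phi$ and $b$ are uniformly bounded.

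**Lemma 3.3** *Suppose that $\kappa\ne0$ on the support of $\chi$. Let $q\in L^2$ be real with $q=\Delta_jq$, and put $\lambda=2^j$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $B_q$ satisfy*

$$
\sum_k\sigma_k^4\le C\,\frac{j+1}{\lambda}\,\|q\|_4^4,\qquad \sigma_k^2\le C(\lambda k)^{-1/3}\|q\|^2 . \tag{14}
$$

For $k=1$, the second inequality is a gain of one sixth of a derivative. This corresponds to the fold estimate used by Pham (2026), and we do not claim it as new. Treating the kernel of $B_q^*B_q$ separately near and away from the diagonal is a standard device; compare Li (2013).

**Proof** The kernel of $B_q^*B_q$ is $\Gamma(x,x')=\int k_q(x,t)k_q(x',t)\,dt$. It has compact support, and $|\Gamma|\le C\min\{\|q\|^2,\|q\|_4^2\}$ by the Cauchy–Schwarz inequality. We claim that there is a $\delta_0\in(0,1]$ such that, for $0<\delta\le\delta_0$,

$$
\iint_{\delta/2<|x-x'|\le\delta}\Gamma^2\le C\min\{\delta,\lambda^{-1}\}\,\min\{\|q\|_4^4,\ \delta^{-1}\|q\|^4\}. \tag{15}
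$$

Put $\mu=\lambda\delta$. For $\mu\le4$, the claim follows from the bound on $|\Gamma|$, so let $\mu>4$.

For $(x,h)$ near the support of $\chi$ and small $|\epsilon|$, write

$$
\eta(x+\epsilon,\psi(x,h))=h+\epsilon V(x,\epsilon,h).
$$

Here $V$ is smooth and $V(x,0,h)=v(x,h)$. For $1/2\le|y|\le1$, the substitution $t=\psi(x,h)$ gives

$$
\Gamma(x,x+\delta y)=\int\chi(x,h)\,W(x+\delta y,\psi(x,h))\,q(h)\,q(h+\delta yV)\,dh,
$$

with $V=V(x,\delta y,h)$. Fix $c_0\in(0,1/2]$ so small that $K(c_0yV)\ge K(0)/2>0$ for $|y|\le2$, and define

$$
\Psi(h,u)=q(h)\,q(h+\delta u)\,K(c_0u).
$$

Using either the Cauchy–Schwarz inequality in $h$, or integrating first in $u$, we find

$$
\|\Psi\|^2\le C\min\{\|q\|_4^4,\ \delta^{-1}\|q\|^4\}.
$$

As a function of $u$, $\Psi$ has frequencies of modulus between $\mu/2-1$ and $\mu+1$. Hence

$$
\Psi(h,u)=\int_{1/4\le|\zeta|\le2}e^{\mathrm i\mu\zeta u}F(h,\zeta)\,d\zeta,\qquad \|F\|^2=\frac{\mu}{2\pi}\|\Psi\|^2 .
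$$

This leads to

$$
\Gamma(x,x+\delta y)=\iint e^{\mathrm i\mu\zeta yV(x,\delta y,h)}\,b_\delta(x,y,h,\zeta)\,F(h,\zeta)\,dh\,d\zeta,
$$

where $b_\delta$ is $\chi W/K(c_0yV)$ times fixed smooth cutoffs that keep $y$ and $\zeta$ bounded and away from zero. The phase and the amplitude are smooth in all variables, including $\delta\in[0,\delta_0]$. At $\delta=0$, the mixed Hessian of the phase with respect to $(x,y)$ and $(h,\zeta)$ has determinant

$$
\det\begin{pmatrix}\zeta yv_{xh}&yv_x\\ \zeta v_h&v\end{pmatrix}=\zeta y\,v^2\kappa\neq0 .
$$

For small $\delta_0$, Hörmander's theorem therefore applies uniformly in $\delta\le\delta_0$. Since $dx'=\delta\,dy$, the left side of (15) is at most $C\delta\mu^{-2}\|F\|^2\le C\lambda^{-1}\|\Psi\|^2$. This proves the claim.

Now cover the $x$-support of $W$ by a fixed number $m$ of disjoint intervals $I_l$ of length $\delta_0$, and put $\Gamma_0=\sum_l1_{I_l}B_q^*B_q1_{I_l}$. By the Cauchy–Schwarz inequality, $B_q^*B_q\le m\Gamma_0$. Thus $\sigma_k^2$ is at most $m$ times the $k$th eigenvalue of $\Gamma_0$. The kernel of $\Gamma_0$ is bounded in modulus by $|\Gamma|1_{[|x-x'|\le\delta_0]}$. Summing (15) over $\delta=2^{-i}\delta_0$, $i\ge0$, gives $\|\Gamma_0\|_{HS}^2\le C(j+1)\lambda^{-1}\|q\|_4^4$. This proves the first inequality.

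For the second, split the kernel of $\Gamma_0$ at $|x-x'|=d$. The near part has operator norm at most $Cd\|q\|^2$, by Schur's test. The far part has Hilbert–Schmidt norm at most $C(\lambda d)^{-1/2}\|q\|^2$, by (15). Hence

$$
\sigma_k^2\le C\{d+(\lambda dk)^{-1/2}\}\|q\|^2,
$$

and we take $d=(\lambda k)^{-1/3}$. □

**Theorem 3.4** *If $\psi$ is curved and $n\ge2$, then*

$$
R_n(\mathcal F_\infty)\le C\sqrt{\frac{\ln n}{n}},\qquad R_n(\mathcal F_{s,\beta})\le C\rho_n(2s+\tfrac14)\quad(0\le s\le\tfrac12,\ \beta\ge0).
$$

**Proof** Form $S_j$ and $Q_j$ as in Lemma 2.2, with $\tilde q$ in place of $q$. They vanish for $2^j\ge4M$. The singular values of $S_j$ do not exceed those of $B_{\tilde q_j}$. For thresholds $\tau_j\ge0$, put

$$
A_j=S_j\,1_{(\tau_j,\infty)}(S_j^*S_j),\qquad A=\sum_j(A_j+Q_j).
$$

So $A_j$ keeps the terms of the singular value decomposition of $S_j$ with $\sigma_k^2>\tau_j$. We have $A_j=\Pi_jA_j\Pi_j$, $\|S_j-A_j\|_{op}^2\le\tau_j$ and $B_{\tilde q}-A=\sum_j(S_j-A_j)$. For $M\le n$, Lemma 2.2, (8), (10) and (11) give

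$$
\mathrm{MISE}(\tilde f_A)\le C\Big\{\frac1n+\|B(p,q-\bar q)\|^2+E\sum_j\tau_j\|\Pi_jp\|^2+\frac1nE\sum_j2^j\|A_j\|_{HS}^2\Big\}. \tag{16}
$$

For $\mathcal F_\infty$, take $M=n$ and $\tau_j=\tau=\sqrt{\ln n/n}$. For $2^j>n$, (7) and (14) give $\|B_{\Delta_j(q-\bar q)}\|_{op}^2\le C\tau$. By (12), the second term of (16) is at most $C\tau$. So is the third. Finally, by (14),

$$
2^j\|A_j\|_{HS}^2\le\frac{2^j}{\tau}\sum_k\sigma_k(S_j)^4\le\frac{C\ln n}{\tau}\|\tilde q_j\|_4^4 .
$$

By (7) and (10), the last term of (16) is at most $C\ln n/(n\tau)=C\tau$.

For $\mathcal F_{s,\beta}$, take $\gamma=2s+1/4$ and $M=n^{1/(2s+1)}$, so that $E\|\tilde q\|_{(s)}^2\le C$. Put $\tau_j=0$ if $2^j\le\Lambda$, and $\tau_j=\Lambda^{-1/2}\|\tilde q_j\|^2$ otherwise. By (12) and (14), the second term of (16) is at most $CM^{-4s-1/3}$. This is at most $C\rho_n(\gamma)$, because

$$
\frac{4s+1/3}{2s+1}\ge\frac{4s+1/2}{2s+3/2}.
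$$

The third term is at most $C\Lambda^{-1/2-4s}\|p\|_{(s)}^2E\|\tilde q\|_{(s)}^2\le C\rho_n(\gamma)$.

For $2^j>\Lambda$, the second inequality in (14) shows that $A_j$ has rank at most $C\Lambda^{3/2}2^{-j}$. Summing that inequality up to this rank, and using (6) for $2^j\le\Lambda$, we obtain for all $j$

$$
2^j\|A_j\|_{HS}^2\le C\min\{2^j,\Lambda\}\|\tilde q_j\|^2\le C\Lambda^{1-2s}2^{2sj}\|\tilde q_j\|^2 .
$$

The last term of (16) is therefore at most $C\Lambda^{1-2s}/n=C\rho_n(\gamma)$. □

## 4 Lower bounds

Fix smooth densities $p_*$ and $q_*$ on $\mathbb R$ that are supported in $I$ and $J$ and positive on their interiors. Fix compact intervals $I_0$ and $J_0$ of positive length in these interiors. All lower bounds are derived from the following form of the van Trees inequality; see Gill and Levit (1995).

**Lemma 4.1** *Let $u_\theta$, $\theta\in\mathbb R^D$, be supported in $I_0$, with $\int u_\theta=0$ and $|u_\theta|\le p_*$. Let $\theta\mapsto u_\theta\in L^\infty$ have a bounded continuous derivative. Suppose that, at every $\theta$, each derivative $\dot u$ in a unit direction and its primitive $\dot U(x)=\int_0^x\dot u$ satisfy*

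$$
n\|\dot u\|\,\|\dot U\|\le C. \tag{17}
$$

*If $(p_*+u_\theta,q)\in\mathcal F$ for all $\theta$, and $\Theta$ is standard normal in $\mathbb R^D$, then*

$$
R_n(\mathcal F)\ge c\sum_{k=1}^D\|B(E\,\partial_ku_\Theta,\ q)\|^2,
$$

*where $c$ does not depend on $D$, $n$ or $q$.*

**Proof** Put $p_\theta=p_*+u_\theta$ and $f_\theta=B(p_\theta,q)$. By (1), the score of one observation in a unit direction is $(\mathcal A\dot u/\mathcal Ap_\theta)(Z)$ minus its mean. The numerator vanishes to the right of $I_0$. On $(0,\max I_0]$, the denominator is bounded below, since $p_*$ has mass to the right of $I_0$. The variance of the score is therefore at most a constant times

$$
\|\mathcal A\dot u\|^2=\frac12\int\frac{|\hat{\dot u}(\xi)|^2}{|\xi|}\,d\xi\le\pi\|\dot u\|\,\|\dot U\| .
$$

Let $\Xi$ be the gradient in $\theta$ of the log joint density of $\Theta$ and the data. Its second moment matrix is the identity plus $n$ times the average Fisher information. By (17), this matrix has norm at most $C$. Hence $|E[Y\Xi]|^2\le C\,EY^2$ for every real random variable $Y$.

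For an estimator $\tilde f$ with finite Bayes risk, integration by parts in $\theta$ gives $E[(\tilde f-f_\Theta)\Xi_k]=E\,\partial_kf_\Theta$. Apply the preceding inequality to each coordinate of $\tilde f-f_\Theta$ in an orthonormal basis, and sum. □

**Theorem 4.2** *Assume Condition 2.1, let $\beta\ge0$, and let $L$ and $n$ be sufficiently large. For $0\le s\le1/2$,*

$$
R_n(\mathcal F_{s,\beta})\ge c\,\rho_n(\max\{\beta,2s+\alpha\})
$$

*with $\alpha=1/4$. If $\psi$ is flat, this holds with $\alpha=0$, and moreover $R_n(\mathcal F_\infty)\ge c$. For every $s\ge0$, $R_n(\mathcal F_{s,\beta})\ge c/n$.*

**Proof** Put $\gamma=\max\{\beta,2s+\alpha\}$, take $\Lambda$ from (13), and let $w=c_0\Lambda^{-2\alpha}$ with $c_0$ small. Choose $m\asymp1/w$ disjoint intervals $I_k\subset I_0$ and one interval $J_1\subset J_0$, all of length $w$. There are functions $\varphi_k,a_k,b$ such that

$$
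|\varphi_k(\psi(x,h))-a_k(x)-b(h)|\le\frac1{10\Lambda}\quad\text{on }I_k\times J_1, \tag{18}
$$

whose derivatives of each order are uniformly bounded and whose first derivatives are uniformly bounded away from zero. For $\alpha=0$, this is (3). For $\alpha=1/4$, take $b(h)=h$ and the affine functions $\varphi_k,a_k$ obtained by linearizing $\psi$. The error is then at most $Cw^2=Cc_0^2/\Lambda$.

Let $\Omega$ be smooth, zero outside $[0,0.6]$, increasing on $[0,0.1]$, equal to one on $[0.1,0.5]$ and decreasing on $[0.5,0.6]$. Let $\Omega_1\ge0$ be smooth, nonzero and supported in $[0,0.1]$. On $I_k$ and $J_1$, respectively, define

$$
U_k(x)=\Lambda^{-1}\sum_i\Omega(\Lambda a_k(x)-i),\qquad r(h)=\Lambda^{-s}w^{-1/2}\sum_i\Omega_1(\Lambda b(h)-i),
$$

and extend by zero. The sums run over the integers $i$ for which $[i,i+1]$ is contained in $\Lambda a_k(I_k)$, respectively $\Lambda b(J_1)$. The number of terms is of order $\Lambda w\to\infty$. Consequently,

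$$
\|U_k'\|_1\asymp w,\qquad \|r\|_1\asymp\Lambda^{-s}w^{1/2},\qquad \|r\|_{(s)}\le C.
$$

Here and below, Sobolev bounds follow by differentiation and interpolation.

By (18), where $r(h)>0$, the value of $\Lambda\varphi_k(\psi(x,h))$ modulo one lies in $[-0.1,0.3]$ if $U_k'(x)$ has one sign, and in $[0.4,0.8]$ if it has the other. So no cancellation occurs under $\psi$, and $\|B(U_k',r)\|_1=\|U_k'\|_1\|r\|_1$. This function is supported in an interval of length $Cw$, whence

$$
\|B(U_k',r)\|\ge c\Lambda^{-s}w .
$$

Integration by parts in (4) gives $\|B(U_k',q_*)\|\le C\|U_k\|_1\le Cw/\Lambda$, which is of smaller order.

Now take

$$
q=\frac{q_*+r}{1+\|r\|_1},\qquad u_\theta=\epsilon\sum_{k=1}^m\sin(\theta_k)\,U_k',\qquad \epsilon=c_1\Lambda^{s-\gamma}w^{-1/2}.
$$

Since $\gamma\ge2s+\alpha$, we have $\epsilon\le c_1c_0^{-1/2}\Lambda^{-s}$. For small $c_1$, therefore, $|u_\theta|\le p_*$, and the densities $g_{p_*+u_\theta}$ are uniformly bounded. Also $\|u_\theta\|_{(\sigma)}\le C_\sigma\epsilon\Lambda^\sigma$, which is bounded for $\sigma=s$. By (5),

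$$
\|B(p_*+u_\theta,q)\|_{(\beta)}\le C\{\|p_*\|_{(\beta)}+\|q_*\|_{(\beta)}+\|u_\theta\|_{(\beta)}\|r\|_1\}\le C(1+\Lambda^{\beta-\gamma}).
$$

None of these constants depends on $L$, so all pairs lie in $\mathcal F_{s,\beta}$ for large $L$.

The $U_k$ have disjoint supports, and so $n\|\dot u\|\|\dot U\|\le Cn\epsilon^2w/\Lambda=Cc_1^2$. As $E\,\partial_ku_\Theta=e^{-1/2}\epsilon U_k'$, Lemma 4.1 gives

$$
R_n(\mathcal F_{s,\beta})\ge c\,m\,\epsilon^2\Lambda^{-2s}w^2\ge c\Lambda^{-2\gamma}.
$$

If $s=\beta=\alpha=0$, all densities used are uniformly bounded, which proves $R_n(\mathcal F_\infty)\ge c$.

For the last assertion, take $q=q_*$ and $u_\theta=n^{-1/2}\sin(\theta)U'$, with a fixed smooth nonzero $U\ge0$ supported in $I_0$. Then $B(U',q_*)\ne0$, because its first moment is $-\iint\psi_xUq_*\neq0$. Lemma 4.1 gives the bound $c/n$. □

It remains to treat bounded densities when $\psi$ is curved. An oscillation of $q$ with frequency $\zeta$ near $h$ resonates with an oscillation of $p$ with frequency $\zeta|v(x,h)|$ near $x$. We let $\zeta$ depend on $h$ in such a way that, at each $x$, few frequencies resonate with all $h$. This amounts to packing the curves $x\mapsto\zeta(h)|v(x,h)|$ into a set with small vertical sections. We do so by applying the binary digit construction of Besicovitch sets (Sawyer 1987; Keich 1999) in short windows.

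**Lemma 4.3** *For all sufficiently large $N$, there is a function $\zeta:J_0\to[c,C]$ such that, for every $x\in I_0$, the set*

$$
\mathcal K(x)=\big\{\lfloor N\zeta(h)|v(x,h)|+\tfrac12\rfloor:\ h\in J_0\big\}
$$

*has at most $CN/\ln N$ elements. The constants do not depend on $N$.*

**Proof** Put $\ell=\ln|v|$ and let $Y\ge1$ be a bound for $|\ell_h|$. Let $\nu=\lfloor\frac14\log_2N\rfloor$ and $y_i=-Y+2Yi/\nu$ for $i\ge0$. Divide $J_0$ into $\lceil\sqrt N\rceil$ windows of equal length $w$. In a window with left endpoint $h^*$, write $h=h^*+w\sum_{i\ge1}a_i2^{-i}$ with $a_i\in\{0,1\}$, and define

$$
\ln\zeta(h)=-w\sum_{i\ge1}y_ia_i2^{-i}.
$$

This is uniformly bounded. With $y=\ell_h(x,h^*)$, Taylor's formula gives

$$
\ln\big(\zeta(h)|v(x,h)|\big)=\ell(x,h^*)+w\sum_{i\ge1}(y-y_i)a_i2^{-i}+O(1/N).
$$

Choose $i_0\in\{0,\dots,\nu\}$ with $|y-y_{i_0}|\le2Y/\nu$. The sum over $i\le i_0$ takes at most $2^{i_0}$ values. The sum over $i>i_0$ is at most $6Y2^{-i_0}/\nu$ in modulus. On this window, the values of $N\zeta|v|$ therefore lie in $2^{i_0}$ intervals of length $C(Nw2^{-i_0}/\nu+1)$. Summing over the windows gives

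$$
\#\mathcal K(x)\le C\sqrt N\,(Nw/\nu+2^\nu)\le CN/\ln N. \qquad\square
$$

**Theorem 4.4** *Under Condition 2.1, $R_n(\mathcal F_\infty)\ge c\sqrt{\ln n/n}$ for $L$ and $n$ sufficiently large.*

**Proof** Put $\lambda=\sqrt{n\ln n}$, $d=\lambda^{-3/4}$ and $N=\lambda d$, and take $\zeta$ from Lemma 4.3. Choose disjoint cells $I_l=[x_l,x_l+d)\subset I_0$ and $J_i=[h_i,h_i+d)\subset J_0$, the number of each kind being of order $1/d$. Enlarge every $\mathcal K(x_l)$ to a set $\mathcal K_l$ of positive integers of a common size $m\asymp N/\ln N$. Note that

$$
d/m\asymp\ln n/\lambda=\sqrt{\ln n/n}.
$$

For $k\in\mathcal K_l$, let $e_{lk}(x)=1_{I_l}(x)\exp\{2\pi\mathrm ik(x-x_l)/d\}$, and put

$$
G_\theta=m^{-1/2}\sum_l\sum_{k\in\mathcal K_l}\big(\theta_{lk}\operatorname{Re}e_{lk}+\theta'_{lk}\operatorname{Im}e_{lk}\big).
$$

By orthogonality, $\|G_\theta\|^2=|\theta|^2d/(2m)$. For every $x$ in a cell, $G_\Theta(x)$ is standard normal.

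Divide each $I_l$ into equal subintervals of length between $C_0/(2\lambda)$ and $C_0/\lambda$, where $C_0$ is a large constant chosen below. Let $P$ subtract from a function its mean on each subinterval. Define

$$
u_\theta=\epsilon\,P(\sin G_\theta),\qquad \epsilon=\tfrac12\min_{I_0}p_* .
$$

Then $\int u_\theta=0$ and $|u_\theta|\le p_*$. The derivative in a unit direction $\vartheta$ is $\dot u=\epsilon P(G_\vartheta\cos G_\theta)$, so $\|\dot u\|^2\le Cd/m$. Since $\dot u$ has mean zero on each subinterval, $\|\dot U\|\le(C_0/\lambda)\|\dot u\|$. Hence $n\|\dot u\|\|\dot U\|\le Cn\ln n/\lambda^2=C$, which is (17).

For the heights, put $r_i(h)=1_{J_i}(h)\cos\{2\pi\lambda\zeta(h_i)(h-h_i)\}$. Given signs $\varsigma_i=\pm1$, let $q$ be the density proportional to

$$
q_*+\tfrac12\big(\min_{J_0}q_*\big)\sum_i\varsigma_ir_i .
$$

The normalizing constant lies in $[1/2,3/2]$. For large $L$, all pairs $(p_*+u_\theta,q)$ belong to $\mathcal F_\infty$.

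Because $E\cos G_\Theta(x)=e^{-1/2}$ on the cells, the expected partial derivatives of $u_\Theta$ are the real and imaginary parts of $\epsilon e^{-1/2}m^{-1/2}Pe_{lk}$. Apply Lemma 4.1 for each choice of signs, and average over these choices. The cross terms vanish, leaving

$$
R_n(\mathcal F_\infty)\ge\frac cm\sum_{l,i}\sum_{k\in\mathcal K_l}\|B(Pe_{lk},r_i)\|^2 . \tag{19}
$$

Fix $l$ and $i$, and take $k=\lfloor N\zeta(h_i)|v(x_l,h_i)|+\frac12\rfloor\in\mathcal K_l$. Evaluate the derivatives of $\psi$ at $(x_l,h_i)$, and choose $\omega$ such that $|\omega\psi_h|=2\pi\lambda\zeta(h_i)$ and $\omega\psi_x>0$. Then $|\omega\psi_x-2\pi k/d|\le\pi/d$. The Fourier transform of $B(e_{lk},r_i)$ at $\omega$ is

$$
\iint e_{lk}(x)\,r_i(h)\,e^{-\mathrm i\omega\psi(x,h)}\,dx\,dh. \tag{20}
$$

Replacing $\psi$ by its linearization changes (20) by $O(\lambda d^4)=o(d^2)$. The integral then factorizes. Its $x$-factor has modulus at least $2d/\pi$, and its $h$-factor has modulus $d/2+O(1/\lambda)$. So (20) has modulus at least $(1/\pi-o(1))d^2$.

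Since $k/d\ge c\lambda$, the means of $e_{lk}$ over the subintervals are $O(1/C_0)$ uniformly. For large $C_0$, the integral (20) therefore still has modulus at least $d^2/4$ when $e_{lk}$ is replaced by $Pe_{lk}$. The function $B(Pe_{lk},r_i)$ is supported in an interval of length $Cd$, so the Cauchy–Schwarz inequality gives $\|B(Pe_{lk},r_i)\|^2\ge cd^3$.

There are at least $cd^{-2}$ pairs $(l,i)$. Thus (19) yields $R_n(\mathcal F_\infty)\ge cd/m\ge c\sqrt{\ln n/n}$. □

## 5 Application to volume, aspect ratio and surface area

The bounds of the two preceding sections match.

**Theorem 5.1** *In the model of Sect. 2, assume Condition 2.1 and let $L$ be sufficiently large. As $n\to\infty$, the following hold for $0\le s\le1/2$ and $\beta\ge0$.*

*(i) If $\psi$ is flat, then $R_n(\mathcal F_\infty)\asymp1$ and $R_n(\mathcal F_{s,\beta})\asymp\rho_n(\max\{\beta,2s\})$.*

*(ii) If $\psi$ is curved, then $R_n(\mathcal F_\infty)\asymp\sqrt{\ln n/n}$ and $R_n(\mathcal F_{s,\beta})\asymp\rho_n(\max\{\beta,2s+\frac14\})$.*

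*For $s\ge1/2$, $R_n(\mathcal F_{s,\beta})\asymp1/n$, whatever the curvature.*

**Proof** Combine Theorems 3.2, 3.4, 4.2 and 4.4. The bound $R_n(\mathcal F_\infty)\le C$ follows from (5). For $s\ge1/2$, use $\mathcal F_{s,\beta}\subset\mathcal F_{1/2,0}$. □

For the volume $\pi xh$, we have $|v|=h/x$, and for the aspect ratio $\sqrt x/h$, we have $|v|=h/(2x)$. Both are flat. The surface area $2\pi(x+\sqrt x\,h)$ is curved, since

$$
|v|=\frac{2\sqrt x+h}{2x},\qquad \kappa=-\frac1{\sqrt x\,(2\sqrt x+h)^2}.
$$

Table 1 lists the resulting rates. Its third row, where $f_T$ has two derivatives, is the one to compare with the rate $n^{-2/3}$ that Jongbloed et al. (2020) obtain without independence.

**Table 1** Exact order of the minimax MISE under the assumptions of Theorem 5.1

| Class | Volume, aspect ratio | Surface area |
|---|---|---|
| $\mathcal F_\infty$ | $1$ | $\sqrt{\ln n/n}$ |
| $\mathcal F_{s,0}$, $0\le s\le1/2$ | $n^{-4s/(2s+1)}$ | $n^{-(8s+1)/(4s+3)}$ |
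| $\mathcal F_{s,2}$, $0\le s\le1/2$ | $n^{-4/(5-2s)}$ | $n^{-4/(5-2s)}$ |
| $\mathcal F_{s,\beta}$, $s\ge1/2$ | $n^{-1}$ | $n^{-1}$ |

Other quantities may be neither flat nor curved. If they are analytic, additivity is still the only obstruction to uniform consistency.

**Corollary 5.2** *Let $\psi$ satisfy Condition 2.1 and be real analytic near $I\times J$, and let $L$ be sufficiently large. Then $R_n(\mathcal F_\infty)\to0$ if and only if $\psi$ is not of the form (3).*

**Proof** A function of the form (3) is flat, and Theorem 5.1 applies. Otherwise, the zeros of the analytic function $\kappa$ form a closed null set. Given $\epsilon>0$, write $\chi=\chi_1+\chi_2$ with smooth nonnegative terms, such that $\kappa\neq0$ on the support of $\chi_1$ and $\iint\chi_2\le\epsilon$.

This splits $f_T$ into two parts. The proof of Theorem 3.4 applies with $\chi_1$ in place of $\chi$, so the first part can be estimated with maximal MISE tending to zero. The second is nonnegative, bounded by $C$ and has integral at most $L^2\epsilon$. Hence $\limsup_nR_n(\mathcal F_\infty)\le C\epsilon$. □

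## 6 Discussion

Independence cannot be dropped from the result for bounded densities. Consider the two joint densities proportional to $p_*(x)q_*(h)\{1\pm\frac12\cos(\lambda\psi(x,h))\}$, and let $\lambda\to\infty$ with $n$ fixed. By the Riemann–Lebesgue lemma and Scheffé's theorem, the densities of the observations converge in $L^1$ to a common limit. The squared $L^2$ distance between the two densities of $T$ tends to $\frac12\|B(p_*,q_*)\|^2>0$. So uniform consistency over bounded joint densities fails for the surface area as well.

The estimator of Theorem 3.4 selects singular vectors of an estimated operator, where a kernel estimator would select frequencies. This suits the Wicksell transform. The bounds on $\sigma_k$ implied by (14) depend, apart from a logarithm, only on the product $\lambda k$. By Lemma 3.1, the variance incurred by estimating $k$ coefficients of $p$ at frequency $\lambda$ is at most of order $\lambda k/n$.

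Several questions remain. Our support condition excludes the exponential and Gamma reference families themselves, for which the behavior near zero and in the tails needs separate study. The estimators for $\mathcal F_{s,\beta}$ use $s$ and $\beta$, and none of the estimators has been examined in finite samples. Finally, Corollary 5.2 gives no rate when $\kappa$ has zeros without vanishing identically.

## A Computational details

For (5) and (6), note that the maps $t\mapsto\eta(x,t)$ and $x\mapsto\eta(x,t)$ are injective, with derivatives $1/\psi_h$ and $v$. These are bounded away from zero, and all derivatives of $\eta$ are bounded on the support of $W$. The chain rule for integer $\sigma$, followed by interpolation, gives

$$
\|k_q(x,\cdot)\|_{(\sigma)}+\|k_q(\cdot,t)\|_{(\sigma)}\le C_\sigma\|q\|_{(\sigma)},
$$

uniformly in $x$ and $t$. Minkowski's inequality yields the first bound in (5), and exchanging the roles of $x$ and $h$ yields the second. Integrating over the bounded range of $t$ yields (6).

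For (10), put $Y_i(h)=MK(M(h-H_i))$. By (5), $\|B(p,Y_i)\|\le C\|p\|\,\|K\|_1$. Moreover, $\|Y_i\|_{(s)}^2\le CM^{2s+1}$ and $\|\bar q\|_{(s)}\le\|q\|_{(s)}$. The first two bounds follow from the variance formula for means of independent variables in a Hilbert space.

For the third bound, we have at each $h$

$$
E(\tilde q-\bar q)^4\le16n^{-3}EY_1^4+3n^{-2}(EY_1^2)^2 .
$$

Here $\int EY_1^4\,dh=M^3\|K\|_4^4$ and $\int EY_1^2\,dh=M\|K\|^2$, while $EY_1^2\le LM\|K\|^2$ on $\mathcal F_\infty$. For $M=n$, it follows that $E\|\tilde q-\bar q\|_4^4\le C$. Finally, $\|\bar q\|_4\le\|K\|_1\|q\|_4\le C$.
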